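\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Loss}{\mathrm{Loss}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Sharp Loss Bounds for Approximate Subgame-Perfect Implementation of Risk Sharing on an Infinite Menu}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{ogaku} shows that the price-and-choose (P\&C) mechanism fully implements optimal risk sharing on a weak$^\ast$-compact infinite menu when monetary utilities are weak$^\ast$-continuous. This paper determines how much of that result survives, in the same environment and in pure strategies, when each of the $n$ participants may forgo up to $\eps$ units of money in every subgame. An explicit recursion gives the closure of the set of equilibrium allocations. The worst-case welfare loss is at most $n(n+1)\eps/2$. This constant is sharp as $\eps\to0$, whichever probability measure normalizes prices, and even if the first move is auctioned.

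We then ask how much better another mechanism can do. Take any deterministic mechanism that implements optimal risk sharing in exact equilibrium and in which one participant moves first, publicly, and only once. Its worst-case loss is at least $(2n-1-o(1))\eps$ as $\eps\to0$, whatever its messages, transfers, and later stages. A variant of P\&C with semicontinuous prices anchored at a status quo attains this constant. Without the restriction on timing, the optimal constant is $n$ for $n\geq3$.
\end{abstract}

\section{Introduction}
We study a syndicate whose members must divide a loss that they cannot place with outside markets. A sharing rule can depend on many background events, so the menu of possible rules is infinite. A member comparing such rules may overlook a small gain, or find it not worth pursuing. If every member tolerates a small error, how much can the syndicate lose?

Our starting point is the price-and-choose (P\&C) mechanism of \citet{en}, hereafter EN. Each participant in turn quotes a price for every allocation to the next participant, and the last one picks the allocation. \citet{ogaku} carries this procedure over to risk sharing. In that model the menu is weak$^\ast$-compact, utilities and prices are weak$^\ast$-continuous, and prices have mean zero under a measure $\mu$ chosen by the designer. The subgame-perfect allocations are then exactly the optimal ones.

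We keep this environment, including complete information and pure strategies, and allow each participant to forgo up to $\eps$ in every subgame. Since utilities are monetary, both $\eps$ and the resulting welfare loss are amounts of money. Their ratio measures how strongly a mechanism amplifies errors.

Our first result describes the approximate equilibrium allocations of P\&C. Up to closure, they are the allocations whose loss does not exceed a number given by an $n$-step recursion. In the worst case, the tolerance of the $i$th mover is counted $i$ times. Hence even the loss per member grows with the size of the syndicate. Neither the choice of $\mu$ nor an auction for the first move prevents this. The infinite menu matters here, because on a fixed finite menu the loss of EN's mechanism is at most linear in $n$.

Our second result is a lower bound for all \emph{leader mechanisms}, in which one participant moves first, publicly, and never again. This class contains P\&C with any space of price schedules, and every procedure in which participants move publicly, once each, in a fixed order. We match the bound by changing the price space of P\&C, and we also find the best constant when timing is unrestricted. For deterministic mechanisms that implement optimal risk sharing in exact equilibrium, the worst-case loss divided by $\eps$ has the following limits as $\eps\to0$.
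\begin{center}
\begin{tabular}{lccl}
\hline
 & Constant & $n=12$ & \\
\hline
P\&C with continuous prices, any $\mu$ & $n(n+1)/2$ & 78 & Corollary \ref{cor:quadratic}\\
Best leader mechanism & $2n-1$ & 23 & Theorems \ref{thm:leader} and \ref{thm:anchored}\\
Best mechanism, $n\geq3$ & $n$ & 12 & Proposition \ref{prop:general}\\
\hline
\end{tabular}
\end{center}
By this criterion, P\&C with continuous prices is an optimal leader mechanism precisely when there are two participants.

We also show that the continuity of utilities cannot be omitted from the bound for P\&C. When three or more participants with identical entropic utilities share a loss, any positive tolerance admits an equilibrium in which the syndicate does no better than two of its members could do alone.

\subsection{Related Literature}

\subsubsection{Subgame-perfect implementation by sequential pricing}
\citet{moore} establish the power of stage mechanisms under complete information. EN obtain efficiency on a finite menu with a much simpler procedure, and \citet{ogaku} treats the infinite risk-sharing menu. \citet{funaki} let players reject posted prices on a finite menu and relate the exact equilibrium payoffs to the Shapley value. In all three pricing procedures, once the order of play is fixed, the first mover acts only once.

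The closest precedent for our question is EN's robustness analysis. They consider two $\eps$-maximizers on a finite menu, with a second mover who resolves the slack against the first, and find that efficient implementation survives. We treat any number of players on the infinite menu and impose no rule for resolving the slack.

\subsubsection{Approximate equilibria and approximate best responses}
Our solution concept is the subgame-by-subgame version of the $\eps$-equilibrium of \citet{radner}. It is studied by \citet{mailath}, who also relate it to exact equilibria under perturbed payoffs. \citet{barlo} ask which social choice rules can be implemented in $\eps$-Nash equilibrium. \citet{gan} and \citet{bacchiocchi} bound the cost to a leader or principal of facing one approximately optimizing follower. We instead follow errors through a chain of players and minimize the total loss over mechanisms.

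\subsubsection{Classical ideas used in the proofs}
We support equilibrium paths by worst continuation equilibria, in the manner of \citet{abreu}. Lemma \ref{lem:rent} adapts the payoff-equivalence argument of \citet{holmstrom} to a first mover. The prices used to attain $2n-1$ imitate a take-it-or-leave-it offer. The mechanism attaining $n$ is that of \citet{walker}, with price schedules in place of linear prices.

Section \ref{sec:prelim} sets out the model. Section \ref{sec:pc} analyzes P\&C. Section \ref{sec:leader} treats leader mechanisms, and Section \ref{sec:general} removes the restriction on timing. Section \ref{sec:conclusion} closes with an open question.

\section{Preliminaries: Environment and loss benchmark}\label{sec:prelim}

\subsection{Primitives}
Let $(\Omega,\mathcal F,\mathbb P)$ be an atomless probability space with $L^1$ separable. There are $n\geq2$ players, who share an aggregate risk $X\in L^\infty$, $X\neq0$. The menu is
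\[
K:=\Big\{\xi\in(L^\infty)^n:\ \sum_i\xi_i=X,\ \ \xi_iX\geq0\text{ and }1_{\{X=0\}}\xi_i=0\text{ for all }i\Big\},
\]
with the weak$^\ast$ topology. It is convex and compact \citep[Lemma 1]{ogaku}, and it is metrizable because $L^1$ is separable. Since $K$ has more than one point, every nonempty open subset of $K$ contains a nondegenerate segment. Consequently, for any Borel probability measure on $K$, the points that are not atoms are dense.

\begin{assumption}[Admissible profiles]\label{ass}
Each $U_i:L^\infty\to\mathbb R$ is concave, monotone, and cash invariant, meaning that $U_i(Y+c)=U_i(Y)+c$ for $c\in\mathbb R$. The map $\xi\mapsto U_i(\xi_i)$, also written $U_i(\xi)$, belongs to the space $C(K)$ of continuous functions on $K$.
\end{assumption}

This assumption holds throughout, except in Subsection \ref{sec:entropic}. We do not impose $U_i(0)=0$, as additive constants play no role. Welfare and the loss from an allocation are
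\[
W(\xi):=\sum_{i=1}^nU_i(\xi),\qquad L(\xi):=\max_KW-W(\xi).
\]
An allocation is \emph{optimal} if $L(\xi)=0$.

\subsection{Mechanisms and approximate equilibria}
A \emph{mechanism} is an extensive game form without chance moves that assigns an outcome $(\xi,t)\in K\times\mathbb R^n$ to each play. Player $i$ receives $U_i(\xi)+t_i$. Simultaneous moves are allowed, and transfers need not sum to zero.

\begin{definition}[$\eps$-SPNE]
Given tolerances $\eps_1,\dots,\eps_n\geq0$, a pure strategy profile is an \emph{$\eps$-SPNE} if, in every subgame, no player $i$ can gain more than $\eps_i$ by changing her strategy. It is an \emph{SPNE} if this holds with zero tolerances.
\end{definition}

Unless individual tolerances are mentioned, they all equal a common number $\eps$.

\begin{definition}[Efficiency and worst-case loss]
A mechanism $M$ is \emph{efficient} if, at every admissible profile, it has an SPNE and every SPNE allocation is optimal. It \emph{fully implements} optimal risk sharing if, in addition, every optimal allocation arises in some SPNE. We write $\Loss_M(\eps)$ for the supremum of $L(\xi)$ over all admissible profiles and all their $\eps$-SPNE allocations $\xi$.
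\end{definition}

Our lower bounds require only efficiency. The mechanisms that attain them achieve full implementation and have transfers summing to zero after every play.

\begin{lemma}\label{lem:mimic}
Suppose that $\max_K(U_i-V_i)-\min_K(U_i-V_i)\leq\eps$ for every player $i$ who moves in a given subgame. Then every SPNE of that subgame at the profile $V$ is an $\eps$-SPNE of it at the profile $U$.
\end{lemma}
\begin{proof}
Replacing $V_i$ by $U_i$ changes the payoff difference between any two outcomes by at most $\eps$.
\end{proof}

\subsection{A family of test profiles}
Fix a random variable $\psi$ taking the values $1$ and $-1$ with equal probability. It represents a background factor, and
\[
y(Y):=\E[\psi\,(Y-X/n)]
\]
measures the exposure of a position $Y$ to that factor. Put $\rho:=\min\{1,\E|X|/n^2\}$ and $J:=(-\rho,\rho)$. Let $u_0(y):=-y^2/2$ for $|y|\leq1$ and $u_0(y):=1/2-|y|$ otherwise.

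Call a $C^1$ function $u:\mathbb R\to\mathbb R$ \emph{regular} if $u'$ is strictly decreasing on $J$ and equals $u_0'$ outside $J$. For regular $u$ and $s\in J$, the function $y\mapsto u(y)+sy$ has a unique maximizer $y_u(s)$, which lies in $J$ and is strictly increasing in $s$. Denote the maximum by $u^\ast(s)$. Define the profile $U[u,s]$ by
\[
U_1(Y):=\E[Y]-s\,y(Y),\qquad U_j(Y):=\E[Y]+u(y(Y))\quad(j\geq2).
\]

\begin{lemma}\label{lem:test}
The profile $U[u,s]$ is admissible, and its loss function is
\[
L(\xi)=\sum_{j=2}^n\big[u^\ast(s)-u(y(\xi_j))-s\,y(\xi_j)\big].
\]
In particular, $\xi$ is optimal if and only if $y(\xi_j)=y_u(s)$ for all $j\geq2$.
\end{lemma}
\noindent\emph{The proof is in Appendix \ref{app:test}.}

\section{Price-and-Choose mechanism with approximate optimizers}\label{sec:pc}
Fix a Borel probability measure $\mu$ on $K$. \citet{ogaku} takes $\mu$ to have full support; our results cover every $\mu$. The price space is
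\[
P:=\Big\{p\in C(K):\int p\,d\mu=0\Big\}.
\]
Players $i=1,\dots,n-1$ successively and publicly post schedules $p^{i+1}\in P$, after which player $n$ selects $\xi\in K$. With $p^1=p^{n+1}=0$, player $i$ receives $U_i(\xi)-p^i(\xi)+p^{i+1}(\xi)$.

\subsection{The set of equilibrium allocations}
Let $T_i:=\eps_i+\dots+\eps_n$, and define
\begin{equation}\label{eq:ell}
\ell_{n+1}:=0,\qquad \ell_i:=T_i+\int\min\{L,\ell_{i+1}\}\,d\mu\quad(i=n,\dots,1).
\end{equation}

\begin{theorem}[Approximate equilibria of P\&C]\label{thm:pc}
Fix an admissible profile and tolerances $\eps_1,\dots,\eps_n\geq0$.
\begin{itemize}
\item[(i)] Every $\eps$-SPNE allocation satisfies $L(\xi)\leq\ell_1$.
\item[(ii)] Every optimal allocation arises in an $\eps$-SPNE. So does every $\xi$ with $L(\xi)<\ell_1$ and $\mu(\{\xi\})=0$.
\end{itemize}
Consequently, the set of $\eps$-SPNE allocations has closure $\{\xi\in K:L(\xi)\leq\ell_1\}$, and the supremum of their losses is $\min\{\ell_1,\max_KL\}$.
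\end{theorem}

With zero tolerances, this reduces to full implementation as in \citet[Theorem 3]{ogaku}. We prepare the proof with a change of variables. Let $W_i:=\sum_{j\geq i}U_j$ and
\begin{equation}\label{eq:f}
f_i:=W_i-\int W_i\,d\mu-p^i,\qquad f_{n+1}:=0.
\end{equation}
Player $i$'s \emph{surplus}, meaning her payoff minus $\int U_i\,d\mu$, equals $f_i(\xi)-f_{i+1}(\xi)$. As $p^{i+1}$ ranges over $P$, so does $f_{i+1}$. A subgame starting at stage $i$ is therefore determined by $f=f_i\in P$, and we denote it by $\Gamma_i(f)$. For $i<n$, player $i$ picks $g\in P$, the game $\Gamma_{i+1}(g)$ follows, and her surplus is $f(\xi)-g(\xi)$. Let $\mathcal O_i(f)$ be the set of $\eps$-SPNE allocations of $\Gamma_i(f)$.

Writing $\vee$ for the pointwise maximum, define thresholds for $f\in C(K)$ by
\[
\theta_{n+1}(f):=\max f,\qquad \theta_i(f):=\int\big(f\vee\theta_{i+1}(f)\big)\,d\mu-T_i.
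\]

\begin{lemma}\label{lem:theta}
For $f\in C(K)$, $c\in\mathbb R$, and $i\leq n$, the following statements hold.
\begin{itemize}
\item[(a)] $\theta_i$ is nondecreasing in $f$, and $\theta_i(f+c)=\theta_i(f)+c$.
\item[(b)] $\theta_i(f)\leq\theta_{i+1}(f)$.
\item[(c)] $\int f\,d\mu-T_i\leq\theta_i(f)\leq\max f-T_i$.
\end{itemize}
\end{lemma}
\noindent\emph{The proof is in Appendix \ref{app:theta}.}

\begin{proof}[Proof of Theorem \ref{thm:pc}]
We show by backward induction on $i$ that, for every $f\in P$:
\begin{itemize}
\item[(A)] every maximizer of $f$ belongs to $\mathcal O_i(f)$;
\item[(B)] every $\xi\in\mathcal O_i(f)$ satisfies $f(\xi)\geq\theta_i(f)$;
\item[(C)] if $f(\xi)>\theta_i(f)$ and $\mu(\{\xi\})=0$, then $\xi\in\mathcal O_i(f)$.
\end{itemize}
All three hold for $i=n$, since $\theta_n(f)=\max f-\eps_n$. Suppose they hold for $i+1$. Fix $f\in P$ and put
\[
v:=\int\big(f\vee\theta_{i+1}(f)\big)\,d\mu=\theta_i(f)+T_i.
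\]

Step 1: We prove (A). Let $\xi$ maximize $f$. Player $i$ picks $g=0$, and the continuation ends at $\xi$. After any other $g$, the continuation ends at a maximizer of $g$. These continuation equilibria exist by (A) for $i+1$. Since $\max g\geq0$, no deviation gives player $i$ more than her surplus $\max f$.

Step 2: We prove (B). Take an $\eps$-SPNE in which player $i$ picks $g$ and the allocation is $\xi$. By (B) for $i+1$ and Lemma \ref{lem:theta}(c), $g(\xi)\geq-T_{i+1}$. Her surplus is thus at most $f(\xi)+T_{i+1}$.

Let $t<\theta_{i+1}(f)$ and $h:=f\vee t$, and consider the deviation to $h-\int h\,d\mu$. By (B) for $i+1$ and Lemma \ref{lem:theta}(a), the resulting allocation $\zeta$ satisfies
\[
h(\zeta)\geq\theta_{i+1}(h)\geq\theta_{i+1}(f)>t.
\]
Hence $h(\zeta)=f(\zeta)$, and the deviation yields exactly $\int h\,d\mu$. It follows that
\[
f(\xi)+T_{i+1}\geq\int(f\vee t)\,d\mu-\eps_i.
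\]
Letting $t\uparrow\theta_{i+1}(f)$ gives $f(\xi)\geq\theta_i(f)$.

Step 3: We show that player $i$ cannot guarantee more than $v$. Precisely, for every $g\in P$,
\begin{equation}\label{eq:punish}
c:=\inf\{f(\zeta)-g(\zeta):\zeta\in\mathcal O_{i+1}(g)\}\leq v.
\end{equation}
The infimum is finite, since $f-g$ is bounded and the set is nonempty by (A). Put $h:=g+c$ and $t:=\theta_{i+1}(h)=\theta_{i+1}(g)+c$. Then $h\leq f$ on $\mathcal O_{i+1}(g)$. By (A) for $i+1$, this gives $\max h\leq\max f$. By (C) for $i+1$, it also gives $h\leq f$ at every non-atom of the open set $\{h>t\}$. Non-atoms are dense and both functions are continuous, so $h\leq f$ throughout that set. Therefore
\[
h\leq f\vee t\quad\text{on }K.
\]
We claim that $\theta_j(h)\leq\theta_j(f)$ for $j=n+1,\dots,i+1$. The case $j=n+1$ has just been shown. Suppose the claim holds for $j+1$, where $i+1\leq j\leq n$. Lemma \ref{lem:theta}(b) gives $\theta_{j+1}(h)\geq t$, so
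\[
h\vee\theta_{j+1}(h)\leq f\vee\theta_{j+1}(h)\leq f\vee\theta_{j+1}(f).
\]
Integrating proves the claim for $j$. In particular $t\leq\theta_{i+1}(f)$, and thus
\[
c=\int h\,d\mu\leq\int(f\vee t)\,d\mu\leq v.
\]

Step 4: We prove (C). Let $\xi$ be a non-atom, and let $0<2\delta\leq f(\xi)-\theta_i(f)$. We first find $g\in P$ with
\begin{equation}\label{eq:dip}
\xi\in\mathcal O_{i+1}(g),\qquad g(\xi)\leq-T_{i+1}+\delta.
\end{equation}
If $T_{i+1}=0$, take $g=0$ and use (A). Otherwise, note that there are continuous functions $\varphi:K\to[0,1]$ with $\varphi(\xi)=1$ and $\int\varphi\,d\mu$ arbitrarily small, because $K$ is metrizable and $\mu(\{\xi\})=0$. Choose such a $\varphi$ and $b\in(0,T_{i+1})$ with $b(1-\int\varphi\,d\mu)\geq T_{i+1}-\delta$. Set
\[
g:=b\Big(\int\varphi\,d\mu-\varphi\Big).
\]
The inequality in \eqref{eq:dip} holds. Moreover, $g(\xi)\geq\max g-b>\theta_{i+1}(g)$ by Lemma \ref{lem:theta}(c), so (C) for $i+1$ gives $\xi\in\mathcal O_{i+1}(g)$.

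Let player $i$ pick this $g$, followed by an equilibrium ending at $\xi$. Her surplus is at least
\[
f(\xi)+T_{i+1}-\delta\geq v+\delta-\eps_i.
\]
After every other choice, use \eqref{eq:punish} to select a continuation equilibrium giving her at most $v+\delta$. The resulting profile is an $\eps$-SPNE, and the induction is complete.

Step 5: Since $f_1=\max f_1-L$, the two recursions give $\theta_i(f_1)=\max f_1-\ell_i$. Statements (i) and (ii) are therefore (A)--(C) for $\Gamma_1(f_1)$. The description of the closure is immediate if $\ell_1=0$. If $\ell_1>0$, convexity of $L$ shows that each point of $\{L\leq\ell_1\}$ is a limit of points of $\{L<\ell_1\}$, taken along a segment toward an optimum. Non-atoms are dense in the latter open set, so the description holds again. Finally, $L(K)=[0,\max_KL]$ because $K$ is compact and connected.
\end{proof}

\subsection{Growth of the loss with many players}

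\begin{corollary}[Quadratic amplification]\label{cor:quadratic}
At every admissible profile, every $\eps$-SPNE of P\&C has loss at most $\sum_{i=1}^ni\,\eps_i$. With a common tolerance and $a:=\mu(\{L=0\})$,
\begin{equation}\label{eq:limit}
\lim_{\eps\downarrow0}\frac{\ell_1}{\eps}=\sum_{i=1}^n(n-i+1)(1-a)^{i-1}.
\end{equation}
Moreover, for every $\mu$,
\[
\lim_{\eps\downarrow0}\frac{\Loss_{\mathrm{P\&C}}(\eps)}{\eps}=\frac{n(n+1)}2.
\]
\end{corollary}
\begin{proof}
By \eqref{eq:ell}, $\ell_i\leq T_i+\ell_{i+1}$, so $\ell_1\leq\sum_iT_i=\sum_ii\,\eps_i$. With a common tolerance, divide \eqref{eq:ell} by $\eps$. Backward induction and dominated convergence show that $\ell_i/\eps$ has a limit $\lambda_i$, where
\[
\lambda_{n+1}=0,\qquad\lambda_i=(n-i+1)+(1-a)\lambda_{i+1}.
\]
This gives \eqref{eq:limit}. By Lemma \ref{lem:test}, the profiles $U[u_0,s]$, $s\in J$, have pairwise disjoint optimal sets. Hence $a=0$ for all but countably many $s$. At such a profile $\max_KL>0$, so the supremum of equilibrium losses equals $\ell_1$ for small $\eps$.
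\end{proof}

The quadratic growth has a simple explanation. Suppose that a price setter wants the last $k$ players to select a given target, and that the required premium is $e_k$. The first of those players must herself offer $e_{k-1}$ to the others. Alternatively, she can steer them to a different allocation and collect their tolerances, worth $(k-1)\eps$. A narrow price increase does this while barely affecting the normalization. She also tolerates an error of $\eps$ herself. This suggests $e_k=e_{k-1}+k\eps$, which is \eqref{eq:ell} when the truncation by $L$ is inactive.

\begin{remark}[Finite menus]
Step 2 applies unchanged to EN's setting, with $m$ options and uniform $\mu$. There $a\geq1/m$, so $\ell_i\leq n\eps+(1-1/m)\ell_{i+1}$. The loss is thus at most $mn\eps$, which is linear in $n$ for a fixed menu.
\end{remark}

\begin{example}[Losing the gain over a status quo]\label{ex:status}
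Let $\mu$ be the point mass at an existing sharing agreement $\xi^0\in K$, and let $\eta:=L(\xi^0)$ be the gain from replacing it optimally. Recursion \eqref{eq:ell} gives
\[
\ell_1=n\eps+\min\Big\{\eta,\frac{n(n-1)}2\,\eps\Big\}.
\]
If $\eps\geq2\eta/(n(n+1))$, then $\ell_1\geq\eta$, and equilibrium welfare can be arbitrarily close to $W(\xi^0)$. A tolerance equal to the fraction $2/(n+1)$ of the gain per member therefore puts the whole gain at risk.
\end{example}

\subsection{Bidding for the first move}
EN and \citet{ogaku} equalize surpluses by a preliminary auction. Players simultaneously submit nonnegative bids, and a winner is drawn uniformly from the highest bidders. Her bid is divided equally among the others. She then moves first in P\&C, and the others follow in a fixed order. Bidders evaluate the draw by expected payoff.

\begin{corollary}\label{cor:auction}
With a common tolerance $\eps>0$, Theorem \ref{thm:pc}(i) holds for P\&C preceded by the auction, and every non-atom $\xi$ with $L(\xi)<\ell_1$ is the allocation of an $\eps$-SPNE. Hence the auction leaves the worst-case loss unchanged.
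\end{corollary}
\begin{proof}
Auction payments are constants in the P\&C subgame, which is $\Gamma_1(f_1)$ in every order of play. This gives the first statement.

For the second, take the equilibrium of Step 4 with $i=1$ and
\[
0<(n+2)\delta\leq\min\{\eps,\ell_1-L(\xi)\}.
\]
Let $\pi$ be the first mover's surplus. No action gives her more than $B:=\max\{\pi,v+\delta\}$, and $B\geq0$ because $v\geq\int f_1\,d\mu=0$. By \eqref{eq:dip}, $\pi\geq v-\eps+(n+1)\delta$, so $\pi\geq B-\eps+n\delta$.

Each later player $j$ can secure a surplus of at least zero, by picking $f_{j+1}=f_j$ or, if $j=n$, by maximizing $f_n$. She therefore obtains at least $-\eps$. By \eqref{eq:dip}, the later players' surpluses total at most $-(n-1)\eps+\delta$. Hence each obtains at most $-\eps+\delta$ and can obtain at most $\delta$ by deviating.

Use this equilibrium after every auction result, and let everyone bid $(n-1)B/n$. Expected auction transfers are zero, so each player expects at least
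\[
\frac{\pi-(n-1)\eps}{n}\geq\frac Bn+\delta-\eps.
\]
A player who changes her bid, her later action, or both nets at most $B/n$ if she wins and at most $B/n+\delta$ if she loses. Her gain is at most $\eps$.
\end{proof}

\subsection{Utilities without weak$^\ast$ continuity}\label{sec:entropic}
Without the continuity in Assumption \ref{ass}, the loss need not vanish with $\eps$. The reason is that the last player can concentrate the others' risks while barely changing any continuous price.

\begin{proposition}\label{prop:entropic}
Let $n\geq3$, let $X\leq0$ be nonconstant, and let $U_i(Y)=-\tau\log\E[e^{-Y/\tau}]$ for all $i$, where $\tau>0$. Write $H_k:=-k\tau\log\E[e^{-X/(k\tau)}]$ for the welfare when $k$ players share $X$ equally. For every $\mu$ and every $\eps>0$, P\&C has an $\eps$-SPNE with $W(\xi)\leq H_2$. Its loss is at least $H_n-H_2>0$.
\end{proposition}
\noindent\emph{The proof is in Appendix \ref{app:entropic}.}

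\section{Optimal mechanisms with a leader}\label{sec:leader}
Corollary \ref{cor:quadratic} rules out an improvement through the choice of $\mu$. How much can be gained by changing the price space, or the procedure itself?

\begin{definition}[Leader mechanism]
A mechanism is a \emph{leader mechanism} if player 1 moves alone at the start, each of her actions ends the game or begins a subgame, and she never moves again. We call her the leader and the other players followers.
\end{definition}

The followers' subgames are unrestricted. They may contain repeated or simultaneous moves, announcements of utilities, challenges, and arbitrarily large fines.

\subsection{A lower bound}

\begin{theorem}[Lower bound for leader mechanisms]\label{thm:leader}
For every $\gamma>0$ there is $\eps_0>0$, depending only on $n$, $X$, and $\gamma$, such that every efficient leader mechanism $M$ satisfies
\[
\Loss_M(\eps)\geq(2n-1-\gamma)\,\eps\qquad\text{for all }0<\eps\leq\eps_0.
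\]
\end{theorem}

Since $\eps_0$ does not depend on $M$, the bound also applies to an efficient mechanism designed with knowledge of $\eps$.

The proof rests on the fact that the leader must receive total welfare less a rent that depends only on the followers. Fix an efficient leader mechanism and a regular function $u$. At the profiles $U[u,s]$, the followers' equilibria after a given action of the leader do not depend on $s$, which we call the leader's \emph{type}. Say that an outcome is \emph{$u$-attainable} if it results from some action of the leader followed by an SPNE of the ensuing subgame.

\begin{lemma}[The followers' rent]\label{lem:rent}
There is a number $r(u)$ such that, for every $s\in J$, each $u$-attainable outcome gives a leader of type $s$ at most
\[
(n-1)u^\ast(s)-r(u),
\]
and each SPNE at $U[u,s]$ gives her exactly this amount. Moreover, $r(u+b)=r(u)+(n-1)b$ for every constant $b$.
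\end{lemma}
\begin{proof}
An outcome $(\xi,t)$ gives type $s$ the payoff $c+sx$, where
\[
c:=\E[\xi_1]+t_1,\qquad x:=-y(\xi_1)=\sum_{j\geq2}y(\xi_j),\qquad|x|\leq\kappa:=\E|X|.
\]
Fix $s\in J$ and an SPNE $\sigma$ at $U[u,s]$, and let $\Pi$ be the leader's payoff. Suppose that some $u$-attainable outcome has $c+sx>\Pi$. Modify $\sigma$ so that the leader takes the action producing that outcome, and the followers respond to that action with the corresponding SPNE. Keep their responses to all other actions.

Under the modified profile, type $s'$ receives at least $c+sx-\kappa|s'-s|$. Any other action gives her at most $\Pi+\kappa|s'-s|$. The modified profile is therefore an SPNE at $U[u,s']$ for all $s'$ near $s$. Efficiency and Lemma \ref{lem:test} imply $x=(n-1)y_u(s')$ for all these $s'$. This is impossible, because $y_u$ is strictly increasing.

Hence $\Pi$ equals the maximum $\Pi(s)$ of $c+sx$ over all $u$-attainable outcomes. The function $\Pi(\cdot)$ is finite and convex on $J$. The outcome of $\sigma$ attains the maximum, so $(n-1)y_u(s)$ is a subgradient at $s$. The same number is a subgradient of the convex function $(n-1)u^\ast$ at $s$. On an open interval, the increments of a finite convex function are the integrals of any selection of its subgradients. Thus $(n-1)u^\ast-\Pi$ is a constant, which we call $r(u)$. Adding $b$ to $u$ leaves $\Pi$ unchanged and adds $b$ to $u^\ast$, which proves the last statement.
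\end{proof}

We will let the followers act as if they valued the relevant allocations $\eps$ more on the equilibrium path, and $\eps$ less after a deviation. The difficulty is that the mechanism could offset this change through $r$, about which we have no continuity information. We overcome it by splitting a constant increase of $u$ into many local increases, one of which can raise the rent only slightly.

\begin{proof}[Proof of Theorem \ref{thm:leader}]
Step 1: We construct the local increases. Choose an integer $m\geq2$ with $2(n-1)/m\leq\gamma$. Choose disjoint intervals $I_k=(s_k-d,s_k+d)\subset J$, $k=1,\dots,m$, and smooth functions $\varphi_k:\mathbb R\to[0,1]$ with the following properties. The functions sum to one, each $\varphi_k$ equals one on $I_k$, and each is constant on $(-\infty,-\rho/2]$ and on $[\rho/2,\infty)$. Define
\[
u_k:=u_0+2\eps(\varphi_1+\dots+\varphi_k),\qquad w_k:=u_{k-1}+\eps\varphi_k\qquad(k=1,\dots,m),
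\]
and let $z>0$ solve
\begin{equation}\label{eq:z}
\frac{n-1}{2}\,z^2=\Big(2n-1-\frac{2(n-1)}m\Big)\eps.
\end{equation}
Since $u_0''=-1$ on $J$, there is $\eps_0>0$ such that, for $0<\eps\leq\eps_0$, all the $u_k$ and $w_k$ are regular and $z<d$. This choice does not involve the mechanism.

Step 2: We select one of them. Since $u_m=u_0+2\eps$, Lemma \ref{lem:rent} gives $r(u_m)-r(u_0)=2(n-1)\eps$. Hence some $k$ satisfies
\begin{equation}\label{eq:rent}
r(u_k)-r(u_{k-1})\leq\frac{2(n-1)\eps}{m}.
\end{equation}
On $I_k$, the functions $u_{k-1}$, $w_k$, and $u_k$ equal $u_0$, $u_0+\eps$, and $u_0+2\eps$, respectively. For $s\in I_k$, each of them therefore has $y_u(s)=s$, and
\[
u_{k-1}^\ast(s)=\frac{s^2}2,\qquad w_k^\ast(s)=\frac{s^2}2+\eps,\qquad u_k^\ast(s)=\frac{s^2}2+2\eps.
\]

Step 3: We construct the equilibrium. Put $s:=s_k$ and $s':=s_k+z\in I_k$, and let the true profile be $U[w_k,s]$. Take an SPNE $\sigma^+$ at $U[u_k,s']$ and an SPNE $\sigma^-$ at $U[u_{k-1},s]$. The leader takes her action in $\sigma^+$. The followers play according to $\sigma^+$ after that action, and according to $\sigma^-$ after every other action.

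We have $u_k-w_k=w_k-u_{k-1}=\eps\varphi_k$, which takes values in $[0,\eps]$. By Lemma \ref{lem:mimic}, the followers play an $\eps$-SPNE after every action of the leader. Only the leader's incentives remain to be checked.

On the path, the allocation has $y(\xi_j)=s'$ for all $j\geq2$. The leader's true payoff is therefore lower than that of type $s'$ by $(n-1)zs'$. By Lemma \ref{lem:rent}, it equals
\[
(n-1)\Big(\frac{(s')^2}2+2\eps-zs'\Big)-r(u_k)=(n-1)\Big(\frac{s^2}2-\frac{z^2}2+2\eps\Big)-r(u_k).
\]
Any other action leads to a $u_{k-1}$-attainable outcome and gives her at most $(n-1)s^2/2-r(u_{k-1})$. By \eqref{eq:z} and \eqref{eq:rent}, her gain from deviating is at most
\[
\frac{n-1}2\,z^2-2(n-1)\eps+r(u_k)-r(u_{k-1})\leq\eps.
\]
The profile is thus an $\eps$-SPNE. By Lemma \ref{lem:test}, its loss is
\[
(n-1)\big[w_k^\ast(s)-w_k(s')-ss'\big]=\frac{n-1}2\,z^2\geq(2n-1-\gamma)\eps.\qedhere
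\]
\end{proof}

\subsection{Price-and-choose with anchored prices}
The bound can be attained without changing the order of moves or the payment rule of P\&C. Fix a status quo $\xi^0\in K$, and replace $P$ by
\[
P^0:=\{p:K\to\mathbb R\ :\ p\text{ is bounded and lower semicontinuous},\ p(\xi^0)=0\}.
\]
We call the resulting mechanism \emph{anchored P\&C}. Its normalization is that of Example \ref{ex:status}, so the improvement comes from allowing discontinuous prices.

\begin{theorem}[Anchored P\&C is an optimal leader mechanism]\label{thm:anchored}
On admissible profiles, anchored P\&C fully implements optimal risk sharing. For every $\eps\geq0$, each of its $\eps$-SPNE has loss at most $(2n-1)\eps$.
\end{theorem}
\begin{proof}
Use the variables \eqref{eq:f}, with $\mu$ the point mass at $\xi^0$. Each price setter now picks $f_{i+1}$ from the class of bounded upper semicontinuous functions vanishing at $\xi^0$. This class contains $0$ and $f_1$, and each of its members attains a nonnegative maximum. Step 1 of the proof of Theorem \ref{thm:pc}, with zero tolerances, therefore supports every optimal allocation in an SPNE. It remains to prove the loss bound, whose case $\eps=0$ completes full implementation.

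Every player $j$ can secure a surplus of zero, by picking $f_{j+1}=f_j$ or, if $j=n$, by choosing $\xi^0$. The surpluses of players $i,\dots,n$ sum to $f_i(\xi)$. Hence every $\eps$-SPNE allocation of a subgame starting at stage $i$ satisfies
\begin{equation}\label{eq:secure}
f_i(\xi)\geq-T_i.
\end{equation}
If $\xi^0$ is optimal, then $f_1=-L$, and \eqref{eq:secure} bounds the loss by $n\eps$. Otherwise, fix an optimal $\xi^\ast\neq\xi^0$. For $b>0$, let $S_b$ equal $b$ at $\xi^\ast$, zero at $\xi^0$, and $-n\eps-1$ elsewhere. This function is upper semicontinuous.

We claim that if $f_i=S_b$ with $b>T_i$, then every $\eps$-SPNE of the subgame ends at $\xi^\ast$. By \eqref{eq:secure}, the only alternative is $\xi^0$, where player $i$'s surplus is zero. If $i=n$, she can instead obtain $b>\eps$ by choosing $\xi^\ast$. If $i<n$, she can pick $S_{b'}$ with $T_{i+1}<b'<b-\eps$. By backward induction this leads to $\xi^\ast$ and gives her $b-b'>\eps$. In both cases $\xi^0$ is excluded, which proves the claim.

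Player 1 can therefore secure $\max f_1-b$ for every $b>T_2$. In an $\eps$-SPNE her surplus is at least $\max f_1-T_2-\eps$, while the other surpluses total at least $-T_2$. Adding these bounds gives $L(\xi)\leq\eps+2T_2=(2n-1)\eps$.
\end{proof}

\section{Mechanisms with unrestricted timing}\label{sec:general}
\citet{ogaku} argues for P\&C partly because it spares the players from coordinating simultaneous announcements. The following benchmark, built from classical ideas, shows that appointing a leader raises the best achievable constant by the factor $2-1/n$ when $n\geq3$.

\begin{proposition}\label{prop:general}~
\begin{itemize}
\item[(i)] There is $\eps_0>0$, depending only on $n$ and $X$, such that every efficient mechanism $M$ satisfies $\Loss_M(\eps)\geq n\eps$ for $0<\eps\leq\eps_0$.
\item[(ii)] If $n\geq3$, there is a one-stage mechanism $M$, with transfers summing to zero, that fully implements optimal risk sharing and satisfies $\Loss_M(\eps)\leq n\eps$ for all $\eps\geq0$.
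\end{itemize}
\end{proposition}

We use the following form of Lyapunov's convexity theorem \citep{dww}. Let $G_1,\dots,G_q\in L^1$, and let $\alpha_1,\dots,\alpha_k\geq0$ be measurable with sum one. Since $\mathbb P$ is atomless, there is a measurable partition $A_1,\dots,A_k$ of $\Omega$ such that
\begin{equation}\label{eq:dww}
\E[G_l1_{A_i}]=\E[G_l\alpha_i]\qquad\text{for all }l\text{ and }i.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:general}]
(i) One of the events $\{X>0\}$ and $\{X<0\}$ has positive probability. By \eqref{eq:dww}, split it into equally likely events $A_1,\dots,A_n$ with a common value $\beta:=\E[|X|1_{A_i}]>0$. With $A_{n+1}:=A_1$, set
\[
D_i(Y):=\E\big[\operatorname{sign}(X)(1_{A_i}-1_{A_{i+1}})Y\big],\qquad U_i^\lambda(Y):=\E[Y]+\lambda D_i(Y).
\]
For $|\lambda|\leq1$, each $U_i^\lambda$ is an expectation under a probability measure with bounded density, so the profile is admissible. On $K$ we have $|D_i(\xi_i)|\leq\beta$. The sum $D(\xi):=\sum_iD_i(\xi_i)$ equals $n\beta$ if each player $i$ bears all the risk on $A_i$, and $-n\beta$ if she bears all the risk on $A_{i+1}$. Welfare is $\E[X]+\lambda D$.

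Let $0<\eps\leq2\beta$ and $0<\delta<\eps/(2\beta)$. An SPNE at $\lambda=-\delta$ has $D=-n\beta$. By Lemma \ref{lem:mimic}, it is an $\eps$-SPNE at $\lambda=\eps/(2\beta)-\delta$. There its loss is $2n\beta\lambda=n\eps-2n\beta\delta$. Let $\delta\downarrow0$.

(ii) We adapt the mechanism of \citet{walker}. Each player $i$ simultaneously announces $q_i\in C(K)$ and $Z^i\in(L^\infty)^n$. The allocation $\xi$ is $\sum_iZ^i$ if this sum lies in $K$, and a fixed $\xi^0\in K$ otherwise. Player $i$ pays $p_i(\xi)$, where $p_i:=q_{i+1}-q_{i+2}$ with indices modulo $n$. These schedules sum to zero.

Since $n\geq3$, player $i$ cannot affect $p_i$, although she can bring about any $\zeta\in K$. In an $\eps$-SPNE, therefore,
\[
U_i(\xi)-p_i(\xi)\geq U_i(\zeta)-p_i(\zeta)-\eps\qquad\text{for all }i\text{ and }\zeta.
\]
Summing over $i$ gives $L(\xi)\leq n\eps$. Conversely, let $\xi^\ast$ be optimal. The functions $U_i-W/n$ sum to zero, so there are announcements with $p_i=U_i-W/n$ for all $i$. Every player's payoff is then $W/n$, and $Z^i=\xi^\ast/n$ completes an SPNE.
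\end{proof}

\section{Conclusion}\label{sec:conclusion}
Mechanisms that implement the same risk allocations in exact equilibrium can differ widely once small errors are allowed. On the infinite menu with weak$^\ast$-continuous monetary utilities, P\&C with continuous prices multiplies a small common tolerance by $n(n+1)/2$ in the worst case. Anchored semicontinuous prices reduce the factor to $2n-1$, and no efficient leader mechanism does better. With at least three players, simultaneous announcements reach the overall optimum $n$.

These results concern the worst pure-strategy equilibrium and do not predict which equilibrium will be played. They also leave open the best constant for perfect-information mechanisms in which the first mover may move again. Proposition \ref{prop:general} and Theorem \ref{thm:anchored} place it between $n$ and $2n-1$.

\begin{appendices}

\section{Properties of the test profiles}\label{app:test}
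\begin{proof}[Proof of Lemma \ref{lem:test}]
Each utility has the form $\E[Y]+\phi(y(Y))$, where $\phi$ is concave and $1$-Lipschitz. It is concave and weak$^\ast$-continuous because $y$ is affine and weak$^\ast$-continuous. It is cash invariant because $\E[\psi]=0$. If $Y\geq Y'$, then $|y(Y)-y(Y')|\leq\E[Y-Y']$, which gives monotonicity.

For $\xi\in K$ we have $\sum_iy(\xi_i)=0$. Hence
\[
W(\xi)=\E[X]+\sum_{j\geq2}\big[u(y(\xi_j))+s\,y(\xi_j)\big]\leq\E[X]+(n-1)u^\ast(s).
\]
It remains to show that this bound is attained. Put $y_j:=y_u(s)$ for $j\geq2$ and $y_1:=-(n-1)y_u(s)$, and let
\[
\xi_i:=\frac Xn+y_i\,\frac{\psi|X|}{\E|X|}.
\]
The components sum to $X$. Since $|y_i|\leq n\rho\leq\E|X|/n$, we have $|\xi_i-X/n|\leq|X|/n$, so $\xi\in K$. Finally, $\psi^2=1$ gives $y(\xi_i)=y_i$.
\end{proof}

\section{Properties of the thresholds}\label{app:theta}
\begin{proof}[Proof of Lemma \ref{lem:theta}]
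Both properties in (a) hold for $\theta_{n+1}$ and are preserved by the recursion. For (b), note that $\theta_n(f)=\max f-\eps_n\leq\theta_{n+1}(f)$. If $i<n$ and $\theta_{i+1}(f)\leq\theta_{i+2}(f)$, then $T_i\geq T_{i+1}$ gives
\[
\theta_i(f)\leq\int\big(f\vee\theta_{i+2}(f)\big)\,d\mu-T_{i+1}=\theta_{i+1}(f).
\]
By (b), $f\leq f\vee\theta_{i+1}(f)\leq\max f$. Integrating proves (c).
\end{proof}

\section{Entropic utilities}\label{app:entropic}
\begin{proof}[Proof of Proposition \ref{prop:entropic}]
Let $K'$ be the set of $\xi\in K$ such that $\xi_i\xi_j=0$ whenever $i<j<n$.

\emph{Step 1 (the last player can choose from $K'$).} Fix $\xi\in K$ and $h_1,\dots,h_q\in L^1$, and put $Z:=X-\xi_n$. For $i<n$, let $\alpha_i:=\xi_i/Z$ on $\{Z\neq0\}$ and $\alpha_i:=1/(n-1)$ elsewhere. Applying \eqref{eq:dww} with $G_l=h_lZ$ gives an allocation
\[
\zeta:=(Z1_{A_1},\dots,Z1_{A_{n-1}},\xi_n)\in K'
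\]
with $\E[h_l\zeta_i]=\E[h_l\xi_i]$ for all $l$ and $i$. Thus every neighborhood of $\xi$ contains a point of $K'$ with the same last component. For continuous $p^n$, the bounded function $U_n-p^n$ therefore has the same supremum on $K'$ as on $K$. After every history, let player $n$ choose an $\eps$-best response in $K'$.

\emph{Step 2 (completion to an equilibrium).} Suppose that players $i+1,\dots,n$ have been assigned $\eps$-best responses after every history. Each such player $j$ can secure $-\|X\|_\infty$, by posting $p^{j+1}=p^j$ or, if $j=n$, by choosing a point where $p^n\leq0$. Hence each receives at least $-\|X\|_\infty-\eps$, whatever player $i$ posts. The payoffs of players $i,\dots,n$ sum to $W_i-p^i$, which is bounded for a given history. Player $i$'s payoff is thus bounded above, and she has an $\eps$-best response. Backward induction yields an $\eps$-SPNE whose allocation lies in $K'$.

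\emph{Step 3 (welfare on $K'$).} Let $\xi\in K'$ and $a_i:=\E[e^{-\xi_i/\tau}]-1\geq0$. The first $n-1$ components have disjoint supports, so
\[
\prod_{i<n}(1+a_i)\geq1+\sum_{i<n}a_i=\E\big[e^{-(X-\xi_n)/\tau}\big].
\]
The Cauchy--Schwarz inequality now gives
\[
e^{-W(\xi)/\tau}\geq\E\big[e^{-(X-\xi_n)/\tau}\big]\,\E\big[e^{-\xi_n/\tau}\big]\geq\big(\E\big[e^{-X/(2\tau)}\big]\big)^2,
\]
that is, $W(\xi)\leq H_2$. Equal sharing among all players attains $H_n$. Since $X$ is nonconstant and $n>2$, the strict Jensen inequality gives $H_n>H_2$.
\end{proof}

\end{appendices}

\end{document}
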